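# Stable Signal Recovery from Max-Pooling Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a pooling layer with a good lower Lipschitz bound can be inverted efficiently. With Gaussian filters, $\ell_p$ pooling has a noise-tolerant polynomial-time decoder for every finite $p$ and every pool size. Max-pooling is bi-Lipschitz with a logarithmic condition number. Nevertheless, if lattice-based fully homomorphic encryption is subexponentially secure and the pools are large, no polynomial-time decoder for max-pooling does appreciably better than a random guess. This holds for any polynomial number of pools, under worst-case noise of vanishing size. With a nearly linear number of pools, rounding the outputs already prevents efficient recovery of all signals.

## 1 Introduction

Many deep networks are built from modules that filter a signal, apply a pointwise nonlinearity, and summarize groups of responses. Bruna, Szlam and LeCun (2014) asked how much of the signal such a module keeps, and proposed its lower Lipschitz bound as the measure. Their experiments, on pools of size two, suggested that $\ell_1$, $\ell_2$ and $\ell_\infty$ pooling are about equally easy to invert. They cautioned that this might reflect their optimizer, and asked for the correct inversion algorithms.

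We show that for large pools the answer depends on $p$. Every finite $p$ admits an efficient noise-tolerant decoder. Such a decoder for $p=\infty$ would break fully homomorphic encryption.

### 1.1 $\ell_p$ pooling

A pool with responses $t_1,\dots,t_L$ outputs their $\ell_p$ norm, possibly after half-rectification. For finite $p$ and large $L$, all the responses contribute. For $p=\infty$, the output is set by one response far in the tail of the distribution. This difference costs little in stability, but it is the source of the hardness.

### 1.2 Phase reconstruction and its limits

For $L=1$ and no rectification, recovery is phase retrieval, which can be solved stably in polynomial time from $O(N)$ Gaussian measurements in dimension $N$ (Candès and Li, 2014). Random $\ell_2$ pooling is also tractable (Bachoc and Ehler, 2015). So are random expansive ReLU networks, although worst-case networks are NP-hard to invert (Lei et al., 2019).

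The reductions we know for Gaussian measurements use either an oscillating nonlinearity or heavy noise. Song et al. (2021) treat periodic neurons, starting from continuous LWE (Bruna et al., 2021). Diakonikolas et al. (2023) treat ReLU regression with labels that are nearly uncorrelated with every ReLU. Daniely and Vardi (2020) cover max-pooled filters, but with specially constructed inputs.

The closest work in spirit is that of Dachman-Soled et al. (2015). They show that Tribes, a Boolean relative of max-pooling, is close to a function with no low-degree correlations, and deduce lower bounds for statistical query algorithms. We are not aware of an earlier lower bound against all efficient algorithms for a standard Gaussian pooling layer at low noise.

### 1.3 What without where

Given the position and sign of each maximum (the "where"), recovery from the pooled values (the "what") is linear regression. A reduction must therefore produce Gaussian filters and their pooled values without learning where the maxima lie. Ours announces the value of a pool first and then generates the filters one at a time. A circuit running under encryption follows the responses so far, and steers the next filter so that the announcement comes true.

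### 1.4 Contributions of this work

The main result is Theorem 2.3, which shows that max-pooling is hard to invert stably, with or without rectification. Two supporting propositions show that the obstruction is computational and does not arise for finite $p$.

The main new step is Proposition 3.3. It samples the approximate max-pooling of an encrypted signal, while a martingale keeps the filters Gaussian. We borrow ciphertext sanitization from Ducas and Stehlé (2016), and the idea of a randomly rotated sparse secret from Gupte et al. (2022). The steering resembles posterior matching in feedback communication (Shayevitz and Feder, 2011).

## 2 Stability and Complexity of Pooling Operators

We first fix notation. There are $K$ pools of $L$ filters in $\mathbb R^N$. The filters $f_{k,j}$ are independent standard Gaussian vectors. Those of pool $k$ are the rows of $F_k\in\mathbb R^{L\times N}$, and $F$ stacks the $F_k$. Set
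$$\Phi_p(x)_k=\|\sigma(F_kx)\|_p,\qquad \sigma(t)=|t|\quad\text{or}\quad\sigma(t)=\max(t,0).$$
The distance $d(x,x')$ is $\min(\|x-x'\|,\|x+x'\|)$ in the first case and $\|x-x'\|$ in the second. All results hold in both cases. The letters $c,C$ denote positive absolute constants.

A *decoder* is a randomized Boolean circuit that reads $F$ and $y\in\mathbb R^K$ to $N$ binary places and returns a direction, written as a unit vector $\hat x$. As in Bruna et al. (2014), success on a unit signal $x$ is measured by $\langle\hat x,x\rangle^2$. A random guess scores $1/N$ on average.

A *noise of level* $\epsilon$ is a random vector $w$ with $\|w\|\le\epsilon\sqrt K$. It may depend on $F$ and $x$. These are the perturbations that a lower Lipschitz bound controls.

### 2.1 Lipschitz bounds

The following proposition, proved in Appendix A.1, shows that max-pooling retains the signal.

**Proposition 2.1.** *If $K\ge CN\log 2L$, then with probability at least $1-Ce^{-cK}$, for all $x,x'$,*
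$$c\sqrt{K/\log 2L}\;d(x,x')\le\|\Phi_\infty(x)-\Phi_\infty(x')\|\le C\sqrt{K\log 2L}\;d(x,x').$$

In particular, a least-squares fit recovers every $x$ from noise of level $\epsilon$ with error $O(\epsilon\sqrt{\log 2L})$.

### 2.2 $\ell_p$ pooling, $p<\infty$

Here an output fluctuates on the scale $L^{1/p-1/2}$, and we measure noise in that unit. Let $\mu_0=\sqrt L\,(\mathbb E\sigma(g)^p)^{1/p}$ with $g\sim\mathcal N(0,1)$. Let clip denote truncation to $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Following the truncated spectral methods of phase retrieval (Chen and Candès, 2017), take $\hat x$ to be a top eigenvector of
$$\Sigma(y)=\frac1{K\sqrt L}\sum_{k}\operatorname{clip}\big(L^{1/2-1/p}y_k-\mu_0\big)\,(F_k^TF_k-LI).$$

**Proposition 2.2.** *Let $1\le p<\infty$, $0<\epsilon<1/2$ and $K\ge C\epsilon^{-2}N\log(2L/\epsilon)$. With probability at least $1-Ce^{-c\epsilon^2K}$, every unit $x$ and every $y$ with $\|y-\Phi_p(x)\|\le\epsilon L^{1/p-1/2}\sqrt K$ satisfy*
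$$\langle\hat x,x\rangle^2\ge1-C_p\,\epsilon ,$$
*where $C_p$ depends only on $p$.*

The proof is in Appendix A.2. Thus noise as large as a small constant fraction of the fluctuation is tolerated, whatever the pool size.

### 2.3 $\ell_\infty$ pooling

We state the cryptographic assumption in the form in which it is used. A scheme has a security parameter $n$ and moduli $Q\le q$, both powers of two. Write $\Delta=q/Q$ and $M=2n\log_2q$. Key generation returns a secret $z\in\mathbb Z_q^n$ and a public key of polynomial size. A pair $(\mathsf a,\mathsf b)\in\mathbb Z_q^n\times\mathbb Z_q$ *encrypts* $m\in\mathbb Z_Q$ if
$$\mathsf b-\langle\mathsf a,z\rangle\equiv\Delta m+\mathsf e \pmod q,\qquad|\mathsf e|<\Delta/2 .$$
The encryption is *fresh* if $|\mathsf e|\le\Delta/(100M)$.

**Assumption H.** *For every constant $\kappa$ there is a scheme with $n^\kappa\le Q\le q\le n^{O(1)}$ and $\Delta\ge100M$ such that:*

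- *(H1) The public key contains $M$ fresh encryptions of $0$, whose vectors $\mathsf a$ are independent and uniform.*
- *(H2) Given the public key and a Boolean circuit $\varphi:\mathbb Z_q^n\to\mathbb Z_Q$, a fresh encryption of $\varphi(z)$ can be computed in time polynomial in $n$ and the size of $\varphi$.*
- *(H3) For every $\delta>0$ and all large $n$, no circuit of size $2^{n^{1-\delta}}$ finds $z$ from the public key with probability at least $1/2$.*

Properties (H1) and (H2) are provided by the scheme of Gentry, Sahai and Waters (2013), with encryptions of the bits of $z$ included in the public key. Bootstrapping with a polynomial modulus is due to Brakerski and Vaikuntanathan (2014) and Alperin-Sheriff and Peikert (2014). The conjectural part is (H3). It follows from subexponential hardness of learning with errors (LWE), in the circular-secure form used for bootstrapping. It is not known to follow from LWE alone.

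**Theorem 2.3.** *Assume H. Fix $A\ge1$ and $\beta,\delta\in(0,1)$, and let*
$$\epsilon=(\log N)^{-A},\qquad e^{(\log N)^\beta}\le L\le N^A,\qquad N\le K\le N^A .$$
*Every sequence of decoders of size at most $N^{(\log L)^{1-\delta}}$ satisfies the following for all large $N$.*

*(a) Let $x$ be uniform on the unit sphere and independent of $F$. There is a noise $w$ of level $\epsilon$ such that, on input $y=\Phi_\infty(x)+w$,*
$$\mathbb E\langle\hat x,x\rangle^2\le\frac{\log N}{N}.$$

*(b) Suppose that $K\le N(\log N)^A$ and the outputs are only rounded, $y=\epsilon\lfloor\Phi_\infty(x)/\epsilon\rfloor$. With probability at least $1-\epsilon$ over $F$ and the decoder's coins, some unit $x$ has $\langle\hat x,x\rangle^2\le\epsilon$.*

*(c) Let $x$ be as in (a), and let $w\sim\mathcal N(0,\epsilon^2I)$ be independent of $(F,x)$. Then $\mathbb P(\langle\hat x,x\rangle^2\le\epsilon)\ge e^{-\epsilon K}$.*

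The theorem covers all polynomial-time decoders. The noise is a vanishing fraction of the fluctuation of an output, which has order $(\log L)^{-1/2}$. When $K\ge CN\log 2L$, Proposition 2.1 shows that an unbounded decoder scores $1-o(1)$ in all three settings, except with probability $Ce^{-cK}$.

Some noise is necessary in (a). For $p=\infty$, the argument of Appendix A.2 still gives recovery when the noise level is below $c/L$ and $K\ge CNL^2$.

## 3 Pooling an Encrypted Signal

This section describes the reduction. Its propositions are proved in Appendix B, and Theorem 2.3 is deduced in Appendix C. Throughout, $N$ is large and *negligible* means $N^{-\omega(1)}$.

### 3.1 The hidden signal

Set
$$\lambda=\log N,\qquad \eta=\lambda^{-20(A+1)},\qquad \alpha=\eta^3,\qquad h=\eta^{12},\qquad B=\lceil\lambda/\eta\rceil .$$
Take $n=\lceil\lambda(\log L)^{1-\delta/2}\rceil$, so that $\lambda\le n\le\lambda^2$. Choose a scheme from Assumption H with $Q\ge\eta^{-17}$. Then $q=\lambda^{O(1)}$.

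Cut $z$ into $r$ blocks $z_1,\dots,z_r$ of length $\lfloor\lambda/(2\log q)\rfloor$, padding with zeros. A block takes values in a set $V$ with $|V|\le\sqrt N$, and
$$r=O\big((\log L)^{1-\delta/2}\log\lambda\big)=o(\lambda).$$
Label $r|V|$ of the $N$ coordinates by the pairs $(i,v)$ with $i\le r$ and $v\in V$. The *key coordinates* are the pairs $(i,z_i)$. The hidden signal $x_z$ equals $r^{-1/2}$ on these coordinates and zero elsewhere. Its support determines $z$.

Define $\tau$ by $\mathbb P(\sigma(g)>\tau)=\lambda/L$, and put $\theta=\tau/(2\sqrt r)$. Since $\tau^2\sim2\log L$ and $\log L\ge\lambda^\beta$,
$$e^{-\theta^2/2}=\lambda^{-\omega(1)}.\tag{1}$$

### 3.2 Sampling algorithms

#### 3.2.1 A table

We first hide a message in the sum of the key coordinates of a random vector.

**Proposition 3.1.** *A key is* good *with probability $1-o(1)$, in the following sense. There is a law $\chi$ on the integers of $[-r,r]$, depending only on the key, with this property. Given the public key and any circuit $\varphi$, one can sample $u\in\mathbb Z_Q^N$ in time polynomial in $N$ and the size of $\varphi$. Up to total variation $2^{-N}$, the law of $u$ is obtained by drawing $e\sim\chi$ and then drawing $u$ uniformly subject to*
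$$\sum_{i\le r}u(i,z_i)=\varphi(z)+e .$$

From now on, fix a good key.

#### 3.2.2 A filter

Let $\gamma$ be the standard Gaussian measure, and let $[a]$ be the integer nearest to $a/h$. Put
$$R=\{a:\theta\le|a|\le\lambda\},\qquad\rho=\gamma(R),\qquad\pi(m)=\gamma\{a\in R:[a]\equiv m \bmod Q\}.$$
By (1), $\pi(m)\le\rho=\lambda^{-\omega(1)}\le1/Q$.

Couple $a\sim\gamma$ with an element $u$ of $\mathbb Z_Q$ as follows. If $a\in R$, let $u=[a]$. Otherwise draw $u$ from the probability vector $(1/Q-\pi)/(1-\rho)$. Then $u$ is uniform.

To turn a table into a filter $f$, replace each entry $u$, independently, by a sample of $a$ conditioned on $u$. The *record* of $f$ is $X=(a,e)$. Here $a\in\mathbb R^r$ lists the key coordinates of $f$, and $e$ is the error in Proposition 3.1. The reference law of a record is $\mathsf P=\gamma^{\otimes r}\otimes\chi$.

We quantize large responses. For an integer $s$, let
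$$\Lambda(s)=\min\big\{B,\ \big\lfloor(\sigma(hs/\sqrt r)-\tau)_+/\eta\big\rfloor\big\}.$$
The *level* of the filter is $\Lambda(\sum_i[a_i])$.

Let $\psi:\{0,\dots,B\}\to[-1,1]$ satisfy $\psi(0)=0$. Define $\nu_\psi$ on $\mathbb Z_Q$ by $\nu_\psi(m)=\psi(\Lambda(m))$ for $|m|\le\eta^{-13}$. On the remaining residues, let $\nu_\psi$ equal the constant that makes its mean zero. This constant has size at most $\alpha$, because $Q\ge\eta^{-17}$. Finally, set
$$\mathcal T\psi(a,e)=\mathbb E\big[\nu_\psi(u_1+\dots+u_r-e)\mid a\big],$$
where the pairs $(a_i,u_i)$ are independent copies of the coupling. Both $\nu_\psi$ and $\mathcal T\psi$ are linear in $\psi$.

**Proposition 3.2.**

*(i) Suppose the message is random, with probability vector $(1+s\nu_\psi)/Q$ for some real $s$, and the table has the exact law of Proposition 3.1. Then the record has density $1+s\,\mathcal T\psi$ with respect to $\mathsf P$. The other coordinates of the filter are standard Gaussians, independent of each other and of the record.*

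*(ii) We have $\int\mathcal T\psi\,d\mathsf P=0$ and*
$$\int\Big(\mathcal T\psi-\psi\big(\Lambda(\textstyle\sum_i[a_i])\big)\Big)^2d\mathsf P\le\eta^9/L .$$

An encrypted message can therefore tilt a filter by almost exactly a prescribed function of its level. This is where we use that only tail responses matter.

#### 3.2.3 A pool

Let $X_1,\dots,X_L$ be the records of a pool, let $\Lambda_1,\dots,\Lambda_L$ be their levels, and put $Y^*=\max_j\Lambda_j$. With probabilities taken under $\mathbb P_0=\mathsf P^{\otimes L}$, define for $0\le b\le B$
$$D_j(b)=\mathbb P_0(Y^*=b\mid\Lambda_{\le j}),$$
$$\psi_{j,b}(l)=\mathbb P_0(Y^*=b\mid\Lambda_{<j},\Lambda_j=l)-\mathbb P_0(Y^*=b\mid\Lambda_{<j},\Lambda_j=0).$$
These quantities do not involve $\chi$. The sampler uses weights $W_j(b)$ that track $D_j(b)+4\alpha$.

1. Set $W_0(b)=D_0(b)+4\alpha$ and $Z=1+4\alpha(B+1)$. Draw $Y$ from $W_0/Z$, and announce the output $\tau+\eta Y$.
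2. For $j=1,\dots,L$, generate filter $j$ from a message with law
$$m\longmapsto\frac1Q\Big(1+\frac{\nu_{\psi_{j,Y}}(m)}{W_{j-1}(Y)}\Big).\tag{2}$$
Then set $W_j(b)=W_{j-1}(b)+\mathcal T\psi_{j,b}(X_j)$ for every $b$.
3. After each filter, compute $\max_b|W_j(b)-D_j(b)-4\alpha|$ deterministically to within $\alpha/2$. If the computed value exceeds $3\alpha/2$, *halt*: use uniform messages for the remaining filters and keep the weights fixed.

The records, weights and messages depend on $z$. They are computed only inside the circuit $\varphi$ of Proposition 3.1. The $K$ pools are generated independently.

### 3.3 Analysis

**Proposition 3.3.** *The sampler uses only the public key and has size polynomial in $N$. Up to negligible total variation, its output $(F,y)$ has a law with these properties.*

*(i) The entries of $F$ are independent standard Gaussians, and the pairs $(F_k,y_k)$ are i.i.d.*

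*(ii) We have $\tau\le y_k\le2\lambda$ and $\mathbb P\big(|y_k-\Phi_\infty(x_z)_k|>2\eta\big)\le\eta$.*

*(iii) The non-key columns of $F$ are independent of the key columns and $y$ taken together. The law is invariant under permutations of the key columns.*

We call this the *ideal law*. A random rotation then conceals the sparsity of $x_z$, and even a small correlation with the rotated signal reveals the key.

**Proposition 3.4.** *Let $(F,y)$ have the ideal law, and let $O$ be an independent uniformly random orthogonal matrix. Obtain $y'$ from $y$ alone by a randomized map of polynomial size. Let $\mathcal D$ be a decoder of size at most $N^{(\log L)^{1-\delta}}$. If, for infinitely many $N$, every good key satisfies*
$$\mathbb E\big\langle\mathcal D(FO^T,y'),\,Ox_z\big\rangle^2\ge\frac{\lambda}{2N},\tag{3}$$
*then (H3) is false.*

## 4 Conclusion

Under Assumption H, a lower Lipschitz bound does not describe what can be efficiently recovered from a standard random layer. Gaussian max-pooling keeps its input stably, yet no polynomial redundancy makes that input efficiently recoverable under small worst-case noise. Every finite $p$ behaves differently.

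The theorem is conditional and asymptotic, and it does not address the small pools common in practice. It also does not cover exact real outputs, or independent noise with a constant failure probability. It would be interesting to treat these cases, to remove circular security, and to find the noise level between $1/L$ and $(\log N)^{-A}$ at which hardness begins.

## A Proofs of the propositions in Section 2

We use standard concentration inequalities, nets and the Davis–Kahan theorem, as in Vershynin (2018).

### A.1 Proof of Proposition 2.1

We have $|\Phi_\infty(x)_k-\Phi_\infty(x')_k|\le\|F_k(x-x')\|_\infty$. When $\sigma=|\cdot|$, the same holds with $x+x'$. The upper Lipschitz bound is therefore at most the largest operator norm among the $L^K$ matrices that take one row from each pool. Each such norm exceeds $\sqrt K+\sqrt N+s$ with probability at most $e^{-s^2/2}$. Take $s^2=2K(1+\log L)$.

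For the lower bound we use the small-ball method (Koltchinskii and Mendelson, 2015). By symmetry and homogeneity, assume $\|x'\|\le\|x\|=1$ and $d=d(x,x')=\|x-x'\|>0$. Write $x'=c_1x+c_2x^\perp$, where $x^\perp$ is a unit vector orthogonal to $x$ and $c_2\ge0$. In the unrectified case $c_1\ge0$.

Define $\tau_0$ by $\mathbb P(\sigma(g)>\tau_0)=1/(8L)$. Then $1\le\tau_0\le\sqrt{2\log8L}$. Put $s=d/(2\tau_0)\le1/\tau_0$. In a given pool, let $E_j$ be the event that
$$g_j:=\langle f_j,x\rangle\ge\tau_0+s,\qquad\langle f_j,x^\perp\rangle\in[-1,-\tfrac12],$$
and that every other filter $f$ has $\sigma(\langle f,x\rangle)\le\tau_0$ and $\sigma(\langle f,x'\rangle)\le\tau_0$. The last requirement has probability at least $3/4$. The Gaussian tail estimate gives $\mathbb P(g\ge\tau_0+1/\tau_0)\ge c/L$. Thus the $E_j$ are disjoint events, each of probability at least $c/L$.

On $E_j$, the pool outputs $g_j$ at $x$. Since $d\le1-c_1+c_2$, we have $\langle f_j,x'\rangle\le g_j-d/2$. In the unrectified case also $\langle f_j,x'\rangle\ge-1$. So the pool outputs at most $g_j-s$ at $x'$. Hence the event
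$$|\Phi_\infty(x)_k-\Phi_\infty(x')_k|\ge s\tag{4}$$
has probability at least an absolute constant $c_0$.

Now regard (4) as a family of events indexed by $(x,x',s)\in\mathbb R^{2N+1}$. For a fixed pool, the event is determined by the signs of $O(L^2)$ linear forms in the index. So $m\ge2N+1$ pools produce at most $(CmL^2/N)^{2N+1}$ patterns, and the family has VC dimension $O(N\log2L)$.

By the VC and bounded differences inequalities, with probability $1-Ce^{-cK}$ all empirical frequencies are within $C\sqrt{N\log(2L)/K}+c_0/4\le c_0/2$ of their means. Then (4) holds in at least $c_0K/2$ pools, for all pairs $x,x'$ at once. ∎

### A.2 Proof of Proposition 2.2

Rescale the outputs so that a pool computes $\phi(t)=L^{1/2-1/p}\|\sigma(t)\|_p$. Let $g\sim\mathcal N(0,I_L)$ and $S=\sum_j\sigma(g_j)^p$. We have $\|S-\mathbb ES\|_{L^4}\le C_p\sqrt L$, and $|s^{1/p}-1|\le|s-1|$ for $s\ge0$. Together these give $\|\phi(g)-\mu_0\|_{L^4}\le C_p$. Also,
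$$\mu:=\mathbb E\phi(g)\ge L^{-1/2}\,\mathbb E\|\sigma(g)\|_1\ge\sqrt{L/(2\pi)}.$$

The function $\phi$ is homogeneous of degree one, and $\mathbb E\|g\|^3=(L+1)\mathbb E\|g\|$. Therefore $\mathbb E\,\phi(g)(\|g\|^2-L)=\mu$, and for a unit $x$,
$$\mathbb E\big[(\phi(F_kx)-\mu_0)(F_k^TF_k-LI)\big]=\mu\,xx^T .$$

Fix unit vectors $x$ and $v$, and put $T=\epsilon^{-1/2}$. The variables $U_k=(\|F_kv\|^2-L)/\sqrt L$ have variance $2$, and their subexponential norm is bounded independently of $L$. Let $\Sigma_0$ be the matrix built from noiseless outputs. There are three errors to bound.

*Clipping.* By Cauchy–Schwarz, clipping changes $\mathbb E\,v^T\Sigma_0v$ by at most $\sqrt2\,\|\phi(g)-\mu_0\|_{L^4}^2/T\le C_p\sqrt\epsilon$.

*Sampling.* By Bernstein's inequality, $|v^T(\Sigma_0-\mathbb E\Sigma_0)v|\le T\epsilon$ except with probability $2e^{-c\epsilon^2K}$.

*Noise.* Any perturbation with $\|w\|\le2\epsilon\sqrt K$ changes $v^T\Sigma_0v$ by at most
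$$\frac1K\sum_k\min(|w_k|,2T)\,|U_k|\le2T\epsilon+\frac{2T}K\sum_k(|U_k|-T)_+ .$$
Since $\mathbb E(|U_k|-T)_+\le C/T^2$, Bernstein's inequality bounds the right side by $C\sqrt\epsilon$ except with probability $2e^{-c\epsilon^2K}$.

Take a union bound over $v$ in a $1/4$-net and $x$ in an $\epsilon/(3L)$-net of the sphere. For all net points $x$ and all such $w$,
$$\big\|\Sigma-(\mu/\sqrt L)\,xx^T\big\|\le C_p\sqrt\epsilon .$$
Finally, $\phi$ is $\sqrt L$-Lipschitz, and $\|F\|\le3\sqrt{KL}$ except with probability $e^{-K/2}$. Moving an arbitrary unit $x$ to the net therefore adds noise of norm at most $\epsilon\sqrt K$. The Davis–Kahan theorem completes the proof. ∎

## B Proofs of results in Section 3

### B.1 Proof of Proposition 3.1

Let $\mathsf a_1,\dots,\mathsf a_M$ be the vectors in (H1). Their subset sums form a universal hash family on $\{0,1\}^M$. By the leftover hash lemma, a random subset sum has expected total variation distance at most $\sqrt{q^n/2^M}=q^{-n/2}$ from uniform. Call the key good if this distance is at most $1/10$.

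We first remove the dependence of a ciphertext on its history, following Ducas and Stehlé. Given an encryption of $m$, one *round* does the following.

1. Apply (H2) to the circuit that decrypts this ciphertext, obtaining a fresh encryption of $m$.
2. Add a random subset of the public encryptions of $0$.
3. Add a uniform integer from $[-\Delta/4,\Delta/4]$ to the second component.

The result encrypts $m$, since its error is at most $\Delta/50+\Delta/4$.

Run a round on two encryptions of the same $m$. After step 2, their first components can be coupled to agree with probability at least $4/5$. Their second components then differ by at most $\Delta/25$, so step 3 can make them agree with probability at least $23/25$. Each round thus couples the two with probability at least $1/2$. After $N$ rounds, any encryption of $m$ has a law within $2^{-N}$ of the law $\Pi_m$ obtained by starting from $(0,\Delta m)$.

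To build the table, draw $u'\in\mathbb Z_Q^N$ uniformly. Use (H2) and $N$ rounds to obtain an encryption $(\mathsf a,\mathsf b)$ of
$$m'=\varphi(z)-\sum_iu'(i,z_i).$$
At a cost of $2^{-N}$, assume that its law given $u'$ is $\Pi_{m'}$. Cut $\mathsf a$ into blocks $\mathsf a^{(i)}$ in the same way as $z$, and set
$$u(i,v)=u'(i,v)+\operatorname{round}\Big(\frac{\mathsf b\,1_{i=1}-\langle\mathsf a^{(i)},v\rangle}{\Delta}\Big)\bmod Q .$$
On unlabelled coordinates set $u=u'$.

The rounded terms at the key coordinates sum to $m'+e$, with $|e|\le(r+1)/2\le r$. For a fixed key, $e$ is a function of $(m',\mathsf a,\mathsf b)$. Since $m'$ is uniform, the law $\chi$ of $e$ does not depend on $\varphi$. Given $(m',\mathsf a,\mathsf b)$, the vector $u'$ is uniform subject to its key coordinates summing to $\varphi(z)-m'$. Its translate $u$ is then uniform subject to that sum being $\varphi(z)+e$. ∎

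### B.2 Proof of Proposition 3.2

Given the message $m$ and the error $e$, the key entries $u_1,\dots,u_r$ have density $Q\cdot1\{\sum u_i=m+e\}$ with respect to the uniform law. Averaging over $m$ gives $1+s\nu_\psi(\sum u_i-e)$. The other entries are independent and uniform. Applying the coupling proves (i). The mean of $\mathcal T\psi$ is zero because that of $\nu_\psi$ is.

For the estimate, all norms are in $L^2(\mathsf P)$. Let
$$t=r^{-1/2}\sum_ia_i,\qquad H(a,e)=1_{R^r}(a)\,\psi\big(\Lambda(\textstyle\sum_i[a_i]-e)\big).$$
Both $hr^{-1/2}\sum[a_i]$ and $hr^{-1/2}(\sum[a_i]-e)$ lie within $\xi=2h\sqrt r<\eta$ of $t$. Hence $H$ and $\psi(\Lambda(\sum[a_i]))$ both vanish unless $\sigma(t)>\tau$. In particular $\|H\|^2\le\lambda/L$.

*Comparing $\mathcal T\psi$ with $H$.* Fix $a$, and let $J=\{i:a_i\notin R\}$. For $i\in J$, the conditional law of $u_i$ is $(1/Q-\pi)/(1-\rho)$. Expand the product of these laws. Every term containing a uniform factor integrates $\nu_\psi$ to zero. In the remaining term all coordinates lie in $R$, so $|\sum[a_i]-e|\le r(\lambda/h+2)\le\eta^{-13}$. Therefore
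$$\mathcal T\psi(a,e)=\Big(\frac{-1}{1-\rho}\Big)^{|J|}\,\mathbb E_JH(a,e),$$
where $\mathbb E_J$ integrates the coordinates in $J$ against $\gamma$.

When $J$ is empty, this says $\mathcal T\psi=H$. Since $H$ is supported on $R^r$, Cauchy–Schwarz gives $\|\mathbb E_JH\|^2\le\rho^{|J|}\|H\|^2$. The coordinates in $J$ all avoid $R$ with probability $(1-\rho)^{|J|}$. Thus
$$\|\mathcal T\psi-H\|^2\le\sum_{J\ne\emptyset}\Big(\frac\rho{1-\rho}\Big)^{|J|}\|H\|^2\le\big((1-\rho)^{-r}-1\big)\frac\lambda L=\frac{\lambda^{-\omega(1)}}L .$$

*Comparing $H$ with $\psi(\Lambda(\sum[a_i]))$.* These can differ only if $\sigma(t)>\tau$ and one of two events occurs.

The first is $a\notin R^r$. Given $t$, each $a_i$ is Gaussian with variance at most $1$ and mean $t/\sqrt r$, which has size at least $2\theta$. So this event contributes probability at most
$$r(\lambda/L)e^{-\theta^2/2}+re^{-\lambda^2/2}=\lambda^{-\omega(1)}/L .$$

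The second is that $\sigma(t)$ lies within $\xi$ of some $\tau+\eta b$ with $1\le b\le B$. Conditioned on exceeding $\tau$, the variable $\sigma(t)$ has density at most $\tau+1/\tau\le\lambda$. So this event contributes at most
$$2\xi B\lambda^2/L=O(\eta^{11}\lambda^4)/L=o(\eta^9)/L .$$

Both functions are bounded by $1$, and the triangle inequality proves (ii). ∎

### B.3 Proof of Proposition 3.3

We first analyze one pool, using the exact table law of Proposition 3.1 and exact sampling.

*The messages are well defined.* Let $\bar\psi_{j,b}$ be the mean of $\psi_{j,b}(\Lambda_j)$ under $\mathbb P_0$, given the past. A level is nonzero with probability at most $\lambda/L$, so $|\bar\psi_{j,b}|\le\lambda/L\le\alpha$. By definition,
$$D_{j-1}(b)+\psi_{j,b}(l)-\bar\psi_{j,b}=\mathbb P_0(Y^*=b\mid\Lambda_{<j},\Lambda_j=l)\ge0.\tag{5}$$

If the sampler has not halted before step $j$, then $W_{j-1}(b)\ge D_{j-1}(b)+2\alpha$. Each value of $\nu_{\psi_{j,b}}$ is either a value of $\psi_{j,b}$ or has size at most $\alpha$. Hence $W_{j-1}(b)+\nu_{\psi_{j,b}}(m)\ge\alpha$ for all $m$. So (2) is a probability vector, and all weights stay positive.

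*The filters are Gaussian.* The weights and the halting time are functions of the records alone. By Proposition 3.2(i), given $Y=b$ and the past, $X_j$ has density $W_j(b)/W_{j-1}(b)$. This remains true after halting. The ratios telescope, so $(Y,X_1,\dots,X_L)$ has density $W_L(b)/Z$ with respect to counting measure times $\mathbb P_0$.

Since $\sum_b\psi_{j,b}=0$ and $\mathcal T$ is linear, $\sum_bW_j(b)=Z$ for every $j$. The records therefore have law exactly $\mathbb P_0$, and
$$\mathbb P(Y=b\mid X_1,\dots,X_L)=W_L(b)/Z .\tag{6}$$
At each step the non-key coordinates are fresh Gaussians, and the laws of later records do not depend on them. Also, $W_L$ is symmetric in the key columns. This proves (i) and (iii).

*The announcement is accurate.* Consider the recursion for $W_j$ without halting. By (5) and Proposition 3.2(ii),
$$E_j(b)=W_j(b)-D_j(b)-4\alpha$$
is a martingale under $\mathbb P_0$ that starts at zero. Its increment is the centered version of $\mathcal T\psi_{j,b}(X_j)-\psi_{j,b}(\Lambda_j)$, which has conditional variance at most $\eta^9/L$. Doob's inequality gives
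$$\mathbb P_0\big(\max_{j,b}|E_j(b)|>\alpha\big)\le(B+1)\eta^9/\alpha^2=(B+1)\eta^3 .$$

Outside this event the sampler never halts, and $W_L(Y^*)\ge D_L(Y^*)=1$. By (6),
$$\mathbb P(Y\ne Y^*)\le(B+1)\eta^3+(Z-1)=5(B+1)\eta^3=o(\eta).$$
The true output $\Phi_\infty(x_z)_k$ lies in $[\tau,\lambda]$ except with probability $e^{-\lambda}+Le^{-\lambda^2/2}\le2/N$. In that range it is within $\eta+\xi\le2\eta$ of $\tau+\eta Y^*$. Since $\tau+\eta B\le2\lambda$, this proves (ii).

*Implementation.* The circuit $\varphi$ for filter $j$ has the following data wired in: the label $Y$, the earlier tables, the values $[a]$ and $1_R(a)$ for all entries of the earlier filters, and the coins for messages $1,\dots,j$. The sampler knows all of these.

On input $z$, the circuit looks up the key entries. It recomputes the earlier messages, errors and weights in order, and then samples (2). The quantities $D_j$ and $\psi_{j,b}$ come from powers of the distribution function of a single level. The quantity $\mathcal T\psi$ is an $r$-fold convolution on $\mathbb Z_Q$. So the circuit has size polynomial in $N$.

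All real constants are independent of the key and can be wired in. All denominators in (2) are at least $2\alpha$. Polynomial precision therefore makes each sampling step accurate to total variation $2^{-N}$, as far as the digits read by the decoder are concerned. Proposition 3.1 costs a further $2^{-N}$ per filter. The total is negligible. ∎

### B.4 Proof of Proposition 3.4

Let $v=O^T\mathcal D(FO^T,y')$. The law of $O$ is invariant, so permuting the columns of $F$ permutes the coordinates of $v$ in distribution. By Proposition 3.3(iii), $\mathbb Ev_l^2$ takes one value $s_1$ on the key coordinates and one value $s_0$ elsewhere.

Since $\|v\|=1$, we have $s_0\le1/(N-r)\le2/N$. By Cauchy–Schwarz and (3),
$$rs_1\ge\mathbb E\langle v,x_z\rangle^2\ge\lambda/(2N).$$
As $r=o(\lambda)$, this gives $s_1\ge3/N$.

Run the sampler and the decoder $N^3$ times independently, and average each $v_l^2$. By Hoeffding's inequality, the averages above $5/(2N)$ identify the key coordinates, except with negligible probability. This recovers $z$ with probability $1-o(1)$.

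The attack has size
$$N^{O((\log L)^{1-\delta})}=\exp O\big(n(\log L)^{-\delta/2}\big).$$
Since $\log L\ge\lambda^\beta\ge n^{\beta/2}$, this is at most $2^{n^{1-\beta\delta/5}}$, which contradicts (H3). ∎

## C Proof of Theorem 2.3

We show that a decoder violating any part of the theorem satisfies (3). Proposition 3.4 then finishes the proof.

Let $(F,y)$ have the ideal law. The matrix $FO^T$ is Gaussian, and $Ox_z$ is uniform and independent of it. This pair has the same pooled outputs as $(F,x_z)$.

Write $t_{k,j}=\langle f_{k,j},x_z\rangle$. Call pool $k$ *wrong* if $|y_k-\Phi_\infty(x_z)_k|>2\eta$. Let $\mathcal E$ be the event that all $|t_{k,j}|\le\lambda$ and at most $2\eta K$ pools are wrong. By Proposition 3.3 and Chernoff's bound, its complement has negligible probability. Put $w=(y-\Phi_\infty(x_z))1_{\mathcal E}$. Then
$$\|w\|^2\le(4\eta^2+8\eta\lambda^2)K\le\epsilon^4K.\tag{7}$$

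### C.1 Part (a)

By (7), $w$ is a noise of level $\epsilon$. A decoder violating (a) has mean score above $\lambda/N$ against this noise. So (3) holds with $y'=y$. ∎

### C.2 Part (b)

Take $y'=\epsilon\lfloor y/\epsilon\rfloor$. We construct a unit vector $x'$ near $x_z$ whose rounded outputs are exactly $y'$. The idea is to absorb the errors in the non-key coordinates. Put $\zeta=\eta^{1/4}$ and $s=\eta^{1/3}$.

*Selecting filters.* Call a pool *unsafe* if it is wrong, or if $\Phi_\infty(x_z)_k$ lies within $\zeta$ of $\epsilon\mathbb Z$. By the density bound in Appendix B.2, a pool is unsafe with probability at most
$$\eta+2/N+2\zeta\lambda^2(\lambda/\epsilon+2)=O(\lambda^{A+3}\zeta).$$
In each unsafe pool, select one filter attaining the maximum, together with every filter for which $\sigma(t_{k,j})>\tau-\zeta$. The number of filters above this threshold in a pool is binomial with mean at most $2\lambda$.

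By Chernoff's bound, except with negligible probability, $\mathcal E$ holds, each pool has at most $\lambda^2$ selected filters, and the total number selected is
$$O(\lambda^{A+5}\zeta K)=O(\lambda^{2A+5}\zeta N)\le N/4 .$$

*Choosing their responses.* Give each selected filter a target $t'_{k,j}$. Require $\sigma(t'_{k,j})=y_k$ for the maximizing filter, and $\sigma(t'_{k,j})=\min(\sigma(t_{k,j}),y_k)$ for the others. Subject to this, choose $t'_{k,j}$ closest to $t_{k,j}$. The displacement is at most $3\lambda$ in a wrong pool and at most $2\eta$ otherwise.

Let $v$ list the values $t'_{k,j}-\sqrt{1-s^2}\,t_{k,j}$ over the selected filters. Then
$$\|v\|^2\le\lambda^2K\cdot O(\eta\lambda^2+\eta^2+\lambda^2s^4)=O(\lambda^4\eta K).$$

*Solving for the signal.* The selection and $v$ depend only on $y$ and the key columns. Condition on these. By Proposition 3.3(iii), the non-key parts of the selected filters form a standard Gaussian matrix $G$, with at most $N/4$ rows and $N-r$ columns. Its least singular value is at least $\sqrt N/4$, except with probability $e^{-cN}$.

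The least-norm solution of $G\omega=v$ thus has norm $O(\lambda^{2+A/2}\eta^{1/2})<s$. Add a vector from the kernel of $G$, chosen using only $G$ and $v$, so that $\|\omega\|=s$. View $\omega$ as supported on the non-key coordinates, and set
$$x'=\sqrt{1-s^2}\,x_z+\omega .$$
This is a unit vector, and every selected filter attains its target at $x'$. The non-key parts of the unselected filters are independent of $\omega$. Except with negligible probability, each of their responses moves by at most $\lambda s^2+\lambda s<\zeta$.

*Checking the outputs.* In an unsafe pool, the unselected filters contribute at most $\tau\le y_k$, so $\Phi_\infty(x')_k=y_k$. In a safe pool, both $\Phi_\infty(x')_k$ and $y_k$ lie within $\zeta$ of $\Phi_\infty(x_z)_k$, so they round to the same value. Thus $y'$ is exactly the rounded output of the filters $FO^T$ at $Ox'$.

Suppose (b) fails. Then, with probability greater than $\epsilon$, the decoder scores above $\epsilon$ on every unit signal, and in particular on $Ox'$. Since $\|x'-x_z\|\le2s\le\sqrt\epsilon/2$, its mean score against $Ox_z$ is at least $\epsilon^2/5$. This implies (3). ∎

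### C.3 Part (c)

Let $y'$ be $y$ plus independent $\mathcal N(0,\epsilon^2I)$ noise. By (7), the likelihood ratio of $\mathcal N(w,\epsilon^2I)$ to $\mathcal N(0,\epsilon^2I)$ has second moment $e^{\|w\|^2/\epsilon^2}\le e^{\epsilon^2K}$.

Suppose (c) fails. By Cauchy–Schwarz, the decoder scores at most $\epsilon$ on $(FO^T,y')$ with probability at most
$$e^{(\epsilon^2-\epsilon)K/2}+\mathbb P(\mathcal E^c)=o(1).$$
Its mean score is therefore at least $\epsilon/2$, which implies (3). ∎
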